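# Sharp Hölder Thresholds for Critical Values and Anomalous Dissipation of Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Random maps satisfy the Morse–Sard theorem at much lower regularity than deterministic ones. Bagnara, Boutros, De Lellis and Mayboroda proved this for nondegenerate random maps $\mathbb T^d\to\mathbb R^{d-j}$ of class $C^{1,\alpha}$ with $\alpha>j/(j+2)$. They also showed that the velocity field $\nabla\phi_1\times\nabla\phi_2$ of a nondegenerate random map has no anomalous dissipation when $\alpha>1/8$. They left open whether the first exponent is sharp, and expected the second to be removable. We prove that both are sharp in every dimension, and that both conclusions can fail at the exponent itself. For Gaussian processes of Matérn type we give a necessary and sufficient condition on the covariance kernel for the critical values of each corank to be negligible.

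## 1 Introduction

The regularity of a Gaussian process (GP) can be read off from its covariance kernel. Da Costa, Pförtner, Da Costa and Hennig [9] showed that the behaviour of the differentiated kernel at the diagonal determines the Hölder exponent of the sample derivatives, with no loss depending on the dimension. This makes it possible to place a random field just above or just below a given exponent, and so to test whether a regularity hypothesis is needed.

We test two hypotheses from the theory of turbulent transport, using [9] for the regularity of our Gaussian examples. Bagnara, Boutros, De Lellis and Mayboroda [5] study random maps $\phi\colon\mathbb T^d\to\mathbb R^{d-j}$ of class $C^{1,\alpha}$ which are *nondegenerate*, meaning that $D\phi(x)$ has a bounded density. Their work leaves two questions.

1. If $\alpha>j/(j+2)$, almost every level set of $\phi$ is a $C^1$ manifold. **Is this exponent sharp?** The authors state that this is unknown for every choice of $d$ and $j$.
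2. If $d\ge3$, $j=1$ and $\alpha>1/8$, the incompressible flow along the level curves of $\phi$ has no anomalous dissipation. **Is any Hölder assumption needed?** The authors write that the exponent "looks like a technical point", and expect the conclusion to persist for continuous velocity fields.

### 1.1 Summary of Contributions

Together with [5], our Theorems 3.2 and 4.1 answer both questions.

**Corollary 1.1.** *Let $\alpha\in(0,1]$.*

- *Let $1\le j<d$. Every nondegenerate $C^{1,\alpha}$ random field $\mathbb T^d\to\mathbb R^{d-j}$ almost surely has the Morse–Sard property if and only if $\alpha>j/(j+2)$.*
- *Let $d\ge3$. The velocity field of every nondegenerate $C^{1,\alpha}$ random field $\mathbb T^d\to\mathbb R^{d-1}$ is almost surely free of anomalous dissipation if and only if $\alpha>1/8$.*

The first threshold is already visible in standard GPs. A special case of Theorem 3.1 is the following.

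**Corollary 1.2.** *A field $\mathbb T^d\to\mathbb R^{d-j}$ with i.i.d. Matérn components of smoothness $\nu>1$ almost surely has the Morse–Sard property if and only if $\nu\ge1+j/(j+2)$.*

Theorem 3.1 treats every corank, and for $j=1$ and corank two it gives the threshold $1/8$. The fields in Theorems 3.2 and 4.1 are not Gaussian. They are self-similar fields with the same scaling as the critical GPs.

### 1.2 Related Work

For deterministic maps $\mathbb R^d\to\mathbb R^{d-j}$, the Morse–Sard theorem holds in the class $C^{j,1}$ [6]. Counterexamples built on Cantor sets go back to Whitney [17]. For $C^2$ random fields, regularity of level sets follows from lemmas of Bulinskaya type [4, Chapter 6]. Our proof of Theorem 3.1 uses the classical second moment method (see [14]) and the covering of critical values from [5]. At the critical smoothness it also uses Talagrand's idea of covering by cubes on which the oscillation is unusually small [15, 10].

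Alberti, Bianchini and Crippa [2] related uniqueness for the transport equation to the geometry of level sets. In [1] they constructed deterministic maps whose level sets contain triods, that is, branch points. We take from them and from Whitney the idea of making level curves meet on a Cantor set. Anomalous dissipation is known for various specially constructed velocity fields [11, 8, 3], including autonomous ones [13].

The new points here are the Gaussian criterion, the compatibility of such Cantor sets with nondegeneracy at the exact exponents of [5], and the proof that the meeting of level curves in our construction forces dissipation. To our knowledge, neither question above has been answered before.

## 2 Preliminaries

We write $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ and $|E|$ for the Lebesgue measure of a set $E$. Throughout, $1\le m<d$ and $j=d-m$. Positive constants $c,C$ may change from line to line.

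**Definition 2.1.** A random element $\phi$ of $C^1(\mathbb T^d;\mathbb R^m)$ is *nondegenerate* if $D\phi(x)$ has a density on $\mathbb R^{m\times d}$ that is bounded uniformly in $x$.

**Definition 2.2.** For $1\le q\le m$ let $Z_q(\phi)=\{x:\operatorname{rank}D\phi(x)\le m-q\}$. The map $\phi$ has the *Morse–Sard property* if $|\phi(Z_1(\phi))|=0$.

**Definition 2.3.** For $m=d-1$, the *velocity field* $v_\phi$ is defined by
$$v_\phi\cdot\nabla\psi=\det D(\psi,\phi_1,\dots,\phi_{d-1})\qquad\text{for all smooth }\psi.$$
It is continuous and divergence-free, and equals $\nabla\phi_1\times\nabla\phi_2$ when $d=3$. A divergence-free field $v$ has *anomalous dissipation* on $[0,T]$ if, for some bounded $\theta_{\rm in}$, the solutions of
$$\partial_t\theta_\varepsilon+v\cdot\nabla\theta_\varepsilon=\varepsilon\Delta\theta_\varepsilon,\qquad\theta_\varepsilon(0)=\theta_{\rm in},\tag{1}$$
satisfy $\limsup_{\varepsilon\to0}\mathcal D_\varepsilon(T)>0$, where $\mathcal D_\varepsilon(T)=\varepsilon\int_0^T\|\nabla\theta_\varepsilon\|_2^2\,dt$.

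The sign convention for $v_\phi$ is immaterial, since we may replace $\phi_1$ by $-\phi_1$.

**Theorem 2.1** ([5, Theorems 1.4, 1.5, 2.4 and 3.1]). *Let $\phi$ be nondegenerate with samples in $C^{1,\alpha}$.*

1. *If $\alpha>j/(j+2)$, then almost surely $\phi$ has the Morse–Sard property, and so almost every level set is a $j$-dimensional $C^1$ submanifold.*
2. *If $d\ge3$, $j=1$ and $\alpha>1/8$, then almost surely $v_\phi$ has the DiPerna–Lions renormalisation property. This property excludes anomalous dissipation.*

Part (1) is stated in [5] for level sets, and is proved there by showing that the critical values form a null set.

### 2.1 Setup

We say that a kernel $k(x,y)=k_\delta(x-y)$ on $\mathbb T^d$ is *of Matérn type with smoothness $\nu>1$* if
$$k_\delta(h)=\sum_{\omega\in\mathbb Z^d}a_\omega e^{i\omega\cdot h},\qquad a_\omega=a_{-\omega}\asymp(1+|\omega|^2)^{-\nu-d/2}.$$
Let $f=(f_1,\dots,f_m)$ have independent components $f_i\sim\mathcal{GP}(0,k)$. Its regularity is given by the following case of the main result of [9].

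**Theorem 2.2** ([9, Theorem 3.1]). *Let $\gamma\in(0,1]$. A centred stationary GP has, up to modification, samples locally in $C^{1,\alpha}$ for all $\alpha<\gamma$ if and only if $k_\delta\in C^2$ and $D^2k_\delta(h)-D^2k_\delta(0)=O(|h|^{2\alpha})$ for all $\alpha<\gamma$. Its sample derivatives are then GPs with the differentiated kernels.*

Splitting the sum at $|\omega|=1/|h|$ gives, for $\alpha\in(0,1)$ with $\alpha\le\nu-1$,
$$\mathbb E|\nabla f_1(x+h)-\nabla f_1(x)|^2=2\sum_\omega a_\omega|\omega|^2(1-\cos\omega\cdot h)\le C|h|^{2\alpha}.\tag{2}$$
The same sum bounds $D^2k_\delta(h)-D^2k_\delta(0)$. Hence $f$ has samples in $C^{1,\alpha}$ for all $\alpha<\min(\nu-1,1)$. It is nondegenerate because $Df(x)$ is a nondegenerate Gaussian matrix whose law does not depend on $x$.

## 3 Critical Values

For $1\le q\le m$ define
$$\alpha_q=\frac{j}{q(j+q+1)}.$$
Thus $\alpha_1=j/(j+2)$, and $\alpha_2=1/8$ when $j=1$.

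**Theorem 3.1** (Critical values from the covariance kernel). *Let $k$ be of Matérn type with smoothness $\nu>1$, and let $y\in\mathbb R^m$. The following are equivalent:*

1. *$\nu\ge1+\alpha_q$;*
2. *almost surely $|f(Z_q(f))|=0$;*
3. *almost surely $y\notin f(Z_q(f))$.*

The proof is given in Appendix A.

**Remark 3.1.** Given $\alpha<\alpha_1$, choose $\nu\in(1+\alpha,1+\alpha_1)$. Then $f$ is a stationary nondegenerate GP with $C^{1,\alpha}$ samples, and it fails the Morse–Sard property with positive probability. At $\nu=1+\alpha_1$ the property holds, although Theorem 2.1 does not apply: by Lemma A.1 and the converse in Theorem 2.2, the samples have no Hölder exponent above $\alpha_1$.

### 3.1 Matérn and Wendland Kernels

By Poisson summation, the periodised Matérn kernel with parameter $\nu$ is of Matérn type with smoothness $\nu$. So is the periodised Wendland kernel with parameter $n\ge1$, with $\nu=n+1/2$ [16, Theorem 10.35]. Taking $m=q=1$ gives the following.

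**Proposition 3.1.** *For these kernels, a fixed level of a scalar GP on $\mathbb T^d$, $d\ge2$, is almost surely a regular value if and only if $\nu\ge2d/(d+1)$. For $\nu=3/2$ this means $d\le3$.*

### 3.2 Self-Similar Fields

At the critical smoothness, a GP keeps the Morse–Sard property because its gradient oscillates unusually little at some scales. A self-similar field need not have such scales, and can then fail at the endpoint.

**Theorem 3.2** (Failure at the endpoint). *For all $1\le j<d$ there is a nondegenerate random field $\phi\colon\mathbb T^d\to\mathbb R^{d-j}$ with samples in $C^{1,j/(j+2)}$ and the following property. Almost surely there is a nonempty open set of critical values $y$ for which $\phi^{-1}(y)$ is not a $j$-dimensional $C^1$ submanifold.*

The proof is given in Appendix B.

## 4 Anomalous Dissipation

The assumption $\alpha>1/8$ is used in [5] to show that $\phi(Z_2(\phi))$ is null, so that typical level curves do not branch. By Theorem 3.1, this step fails for Matérn fields with $\nu<9/8$. The next theorem shows that the conclusion can fail as well.

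**Theorem 4.1** (Anomalous dissipation at exponent $1/8$). *For every $d\ge3$ there is a nondegenerate random field $\phi\colon\mathbb T^d\to\mathbb R^{d-1}$ with samples in $C^{1,1/8}$ and the following property. Almost surely, for every $T>0$ there is a smooth $\theta_{\rm in}$ for which the solutions of (1) with $v=v_\phi$ satisfy*
$$\liminf_{\varepsilon\to0}\ \varepsilon\int_0^T\|\nabla\theta_\varepsilon\|_2^2\,dt>0.$$
*In particular, $v_\phi$ almost surely fails the renormalisation property.*

The proof is given in Appendix C. In the construction, two streams enter a cube through opposite faces. Each splits and feeds the same family of smaller cubes, inside which the pattern repeats. For every $\varepsilon$, the streams reach a generation of cubes small enough for diffusion to mix them.

The exponent comes from a volume count. Suppose that lengths contract by $\lambda$ and gradients by $\mu=\lambda^\alpha$ at each step. Carrying the whole flux takes $(\lambda\mu)^{-2n}$ cubes in generation $n$, with total volume of order $(\lambda/\mu^2)^n$. Nondegeneracy allows the $2\times3$ matrix $D\phi$ to have size $\mu^n$ on a volume of order at most $\mu^{6n}$. The two agree when $\lambda=\mu^8$.

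**Remark 4.1.** An independent uniform translation makes the fields in Theorems 3.2 and 4.1 stationary. As in [5], the initial datum may depend on the realisation.

## 5 Conclusion

The exponents $j/(j+2)$ and $1/8$ are the exact thresholds for nondegenerate random fields, and the strict inequalities in Theorem 2.1 are necessary. For GPs of Matérn type, the kernel decides whether the critical values of each corank are negligible. We do not determine whether the Matérn fields with $\nu<9/8$ themselves produce anomalous dissipation.

# Appendix

## A Proof of Theorem 3.1

Let $\kappa=q(j+q)$, the codimension of the set of $m\times d$ matrices of rank at most $m-q$. Then
$$m+\alpha_q(\kappa+q)=d.\tag{3}$$

**Lemma A.1.** *Let $\nu=1+\alpha$ with $\alpha\in(0,1)$. For $0<h=|x'-x|\le1$ put*
$$V(u)=\Big(u(x),\ \nabla u(x),\ \frac{u(x')-u(x)-\nabla u(x)\cdot(x'-x)}{h^{1+\alpha}},\ \frac{\nabla u(x')-\nabla u(x)}{h^\alpha}\Big).$$
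*The eigenvalues of the covariance matrix of $V(f_1)$ lie in $[c,C]$, uniformly in $x,x'$.*

*Proof.* The upper bound follows from (2) and integration along the segment $[x,x']$.

For the lower bound, fix $b=(b_1,b_2,b_3,b_4)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^d$. Let $\beta$ be smooth, compactly supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$. The function
$$u(z)=\beta\big(\tfrac{z-x}{3}\big)\big(b_1+b_2\cdot(z-x)\big)+h^{\nu}\beta\big(\tfrac{z-x'}h\big)\big(b_3+b_4\cdot\tfrac{z-x'}h\big)$$
satisfies $V(u)=b$. The Fourier coefficients of its second term are at most $C_N|b|h^{\nu+d}(1+h|\omega|)^{-N}$ for every $N$. Hence $\sum_\omega|\hat u(\omega)|^2/a_\omega\le C|b|^2$. The Cauchy–Schwarz inequality in Fourier space now gives
$$|b|^4=|b\cdot V(u)|^2\le C|b|^2\operatorname{Var}\big(b\cdot V(f_1)\big).\qquad\square$$

**Proof of (2) ⇔ (3).** Write $f=f^\circ+\xi_0$, where $\xi_0$ is the constant Fourier mode. It has a positive density, is independent of $f^\circ$, and does not affect $Z_q$. So the conditional probability that $y\in f(Z_q)$, given $f^\circ$, vanishes exactly when $|f^\circ(Z_q)|=0$.

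**Proof of (1) ⇒ (2).** Put $\alpha=\alpha_q$, so that estimate (2) holds. Write $f=\tilde f+\xi$, where $\xi$ consists of the modes with $|\omega|=1$. Then $\xi$ is smooth and independent of $\tilde f$, and $D\xi(x)$ has a uniformly bounded density. For a dyadic cube $P$ with side $h\le1$ and centre $x_P$, set
$$\operatorname{osc}(P)=h^{-\alpha}\sup_{x\in P}|D\tilde f(x)-D\tilde f(x_P)|,\qquad t_P=h^\alpha\operatorname{osc}(P)+h.$$

*Step 1: a covering bound.* Let $E_N$ be the event that $\|f\|_{C^1}\le N$ and $\|\xi\|_{C^2}\le N$. On $E_N$, the oscillation of $Df$ on $P$ is at most $C_Nt_P$. If $P$ also meets $Z_q$, two things follow.

- The set $f(P)$ lies within $C_Nht_P$ of an $(m-q)$-dimensional ball of radius $C_Nh$. Thus $|f(P)|\le C_Nh^mt_P^q$. For $t_P>1$ this bound follows instead from $\|f\|_{C^1}\le N$.
- The matrix $Df(x_P)$ lies within $C_Nt_P$ of the set of matrices of norm at most $N$ and rank at most $m-q$.

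The $t$-neighbourhood of a bounded part of a real algebraic set of codimension $\kappa$ has volume $O(t^\kappa)$ for $t\le1$ [18]. So the second event has probability at most $C_Nt_P^\kappa$ given $\tilde f$. By (3), every finite partition $\mathcal P$ into dyadic cubes that is determined by $\tilde f$ satisfies
$$\mathbb E\big[1_{E_N}|f(Z_q)|\big]\le C_N\,\mathbb E\sum_{P\in\mathcal P}|P|\,\big(\operatorname{osc}(P)+h_P^{1-\alpha}\big)^{\kappa+q}.\tag{4}$$

*Step 2: scales of small oscillation.* Consider the centred GPs
$$z\mapsto h^{-\alpha}\big(D\tilde f(x_P+hz)-D\tilde f(x_P)\big),\qquad z\in[-\tfrac12,\tfrac12]^d.$$
They vanish at $0$, and by estimate (2) their increments have variance at most $C|z-z'|^{2\alpha}$. Kolmogorov's continuity theorem bounds every moment of their $C^{0,\alpha/2}$ norms uniformly in $P$. In particular, all moments of $\operatorname{osc}(P)$ are uniformly bounded. Moreover, one compact set of continuous functions has probability at least $1/2$ for all these processes.

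Given $\eta>0$, cover this compact set by $n_\eta$ balls of radius $\eta$. Anderson's inequality says that a centred Gaussian measure gives a centred ball at least the mass of any translate [7]. Hence $\mathbb P(\operatorname{osc}(P)\le\eta)\ge1/(2n_\eta)$.

Let $P_n(x)$ be the cube of generation $n$ containing $x$. It follows that $\liminf_n\operatorname{osc}(P_n(x))\le\eta$ with positive probability. Changing finitely many Fourier modes changes $\operatorname{osc}(P)$ by $O(h^{1-\alpha})$, so this lower limit is almost surely constant by the zero–one law. It therefore equals $0$.

*Step 3: the partition.* Fix $\eta$ and $n_0<n$. Take the maximal cubes of generations $n_0,\dots,n$ with $\operatorname{osc}(P)\le\eta$, and complete the partition with cubes of generation $n$. The first family contributes at most $C(\eta+2^{-n_0(1-\alpha)})^{\kappa+q}$ to the sum in (4). By Cauchy–Schwarz and the moment bounds, the second contributes in expectation at most
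$$C\int_{\mathbb T^d}\mathbb P\big(\operatorname{osc}(P_l(x))>\eta\text{ for all }n_0\le l\le n\big)^{1/2}dx.$$
This tends to $0$ as $n\to\infty$ by Step 2. Now let $n_0\to\infty$, $\eta\to0$ and $N\to\infty$, in that order.

**Proof of (3) ⇒ (1).** Suppose that $\nu=1+\alpha$ with $\alpha<\alpha_q$. Put $r=m-q$ and write matrices in blocks, with $A_{11}$ of size $r\times r$. The block $A_{22}$ has $\kappa$ entries. For $0<\delta\le1$ let
$$W_\delta=\big\{A:\|A_{11}-I\|\le\tfrac12,\ \|A_{12}\|\le1,\ \|A_{21}\|\le1,\ \|A_{22}-A_{21}A_{11}^{-1}A_{12}\|\le\delta\big\},$$
which means $\{\|A\|\le\delta\}$ if $r=0$. With $O$ a closed ball of radius $1/2$, define
$$X_\delta=\delta^{-m-\kappa}\,\big|\{x\in O:|f(x)-y|\le\delta,\ Df(x)\in W_\delta\}\big|.$$
The pair $(f(x),Df(x))$ is a nondegenerate Gaussian vector, so $\mathbb EX_\delta\ge c$.

Write $x'-x=he$ with $|e|=1$. By Lemma A.1, the density of $(f(x),Df(x),f(x'),Df(x'))$ at $(z,A,z',A')$ is at most
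$$Ch^{-m(1+\alpha)-md\alpha}\exp\Big(-c\frac{|z'-z-hAe|^2}{h^{2+2\alpha}}-c\frac{|A'-A|^2}{h^{2\alpha}}\Big).$$
We integrate this bound in three stages.

- Over $A'\in W_\delta$, the block $A'_{22}$ gives a factor $C\delta^\kappa$ and the other entries give $Ch^{\alpha(md-\kappa)}$.
- Over $A\in W_\delta$, we keep only the first $r$ components of $z'-z-hAe$. The block $A_{22}$ gives $C\delta^\kappa$. Each of the first $r$ rows gives $Ch^\alpha$, from its component along $e$. All other variables are bounded.
- Over $z$ and $z'$ we get $C\delta^{2m}$.

Consequently
$$\mathbb EX_\delta^2\le C\int_O\int_O|x-x'|^{-m-\alpha(\kappa+q)}\,dx\,dx',$$
which is finite by (3). Thus $\mathbb P(X_\delta>0)\ge(\mathbb EX_\delta)^2/\mathbb EX_\delta^2\ge c$. These events decrease as $\delta\downarrow0$. On their intersection, compactness gives a point $x\in O$ with $f(x)=y$ and $\operatorname{rank}Df(x)=r$. So statement (3) of the theorem fails. $\square$

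## B Proof of Theorem 3.2

Sections B.1 and B.2 are also used in Appendix C. We work with maps $\mathbb T^p\to\mathbb R^q$, where $p=j+q$, in two cases:

- $q=1$, $p=j+1$ and $\alpha=j/(j+2)$;
- $q=2$, $p=3$ and $\alpha=1/8$.

Call a smooth map $g$ *generic* on a set if, at every point of that set, $Dg$ is transverse to the manifolds of matrices of fixed rank. This is invariant under diffeomorphisms. For $q=1$ it means that critical points are nondegenerate. For $q=2$ it means that $Dg\ne0$ and that $Dg$ is transverse to the rank one matrices. Write $\sigma_1\ge\dots\ge\sigma_q$ for singular values. We use three standard facts [12, Chapters 3 and 8].

**(F1)** A map that is smooth near a compact set and generic on it agrees near that set with a map generic on all of $\mathbb T^p$. To see this, extend it smoothly, add a small trigonometric polynomial cut off near the set, and apply parametric transversality.

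**(F2)** If $g$ is generic on $\mathbb T^p$, then $|\{\sigma_q(Dg)\le s\}|\le Cs^{j+1}$. Indeed, $\sigma_q$ is the distance to the singular matrices, which $Dg$ meets transversally in codimension $j+1$.

**(F3)** (Disc theorem.) Let $U\subset\mathbb R^p$ be open and connected, with $p\ge2$. Let $(e_i)$ and $(e_i')$ be finite families of orientation-preserving smooth embeddings of a closed cube into $U$, each with pairwise disjoint images. Then a compactly supported isotopy of $U$ joins the identity to a diffeomorphism $H$ with $H\circ e_i=e_i'$ near the cube, for all $i$.

### B.1 Self-Similar Maps

Let $M$ be a large odd integer, $\lambda=M^{-1/(1+\alpha)}$ and $\mu=\lambda^\alpha$. In both cases
$$\lambda\mu=1/M,\qquad M^q\lambda^p=\mu^{pq}.\tag{5}$$
Let $Q=[-2,2]^p\subset\mathbb T^p$ and $Y=[-1,1]^q$. Tile $Y$ by the $M^q$ cubes $Y_i=T_i(Y)$, where $T_i(y)=y^{(i)}+y/M$. Choose maps $S_i(x)=x^{(i)}+\lambda x$ such that the cubes $S_i(Q)$ are disjoint and lie in $\operatorname{int}Q\cap\{x_1>3/2\}$. This is possible for large $M$, because their total volume tends to $0$ by (5).

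For a word $w=i_1\cdots i_n$ put $S_w=S_{i_1}\circ\dots\circ S_{i_n}$, and define $T_w$ likewise. Let
$$\Sigma=Q\setminus\bigcup_i\operatorname{int}S_i(Q),\qquad K=\bigcap_n\bigcup_{|w|=n}S_w(Q).$$
A *generator* is a generic map $g\colon\mathbb T^p\to\mathbb R^q$ such that $g\circ S_i=T_i\circ g$ near $\partial Q$ for every $i$. If $q=1$, we also require that $g$ has no critical point in $\Sigma$.

**Lemma B.1.** *A generator determines a map $u\in C^{1,\alpha}(\mathbb T^p;\mathbb R^q)$ which is smooth off $K$, equals $g$ outside the cubes $\operatorname{int}S_i(Q)$, and satisfies $u\circ S_i=T_i\circ u$ on $Q$. Moreover $Du=0$ on $K$ and $u(K)=Y$.*

*Proof.* Let $b=T_i\circ g\circ S_i^{-1}-g$ on $S_i(Q)$, and $b=0$ elsewhere. This map is smooth and vanishes near each $\partial S_i(Q)$. Put
$$u=g+\sum_{n\ge0}b_n,\qquad b_n=M^{-n}\sum_{|w|=n}b\circ S_w^{-1},$$
where each term is extended by zero outside $S_w(Q)$. The terms of $b_n$ have disjoint supports, so $\|Db_n\|_\infty\le C\lambda^{\alpha n}$ and $\|D^2b_n\|_\infty\le C\lambda^{(\alpha-1)n}$. Hence $u\in C^1$ and
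$$|Du(x)-Du(x')|\le C\sum_n\min\big(\lambda^{\alpha n},\lambda^{(\alpha-1)n}|x-x'|\big)\le C|x-x'|^\alpha.$$
By induction, $g+\sum_{l<n}b_l=T_w\circ g\circ S_w^{-1}$ on $S_w(Q)$ when $|w|=n$. The derivative of this map is $O(\mu^n)$, and the cubes $T_w(Y)$ tile $Y$. Letting $n\to\infty$ gives the remaining claims. $\square$

### B.2 Randomisation

A *small random polynomial* is a vector-valued map
$$\zeta(x)=\sum_l(\zeta_l\sin x_l+\zeta_l'\cos x_l)$$
whose coefficients have independent entries, uniform on an interval $[-c,c]$ so short that $|\zeta|\le1/2$ and $\|D\zeta\|\le1/2$. The matrix $D\zeta(x)$ has a uniformly bounded density.

**Lemma B.2.** *Let $U$ be uniform on $\mathbb T^p$, let $\zeta$ be a small random polynomial with values in $\mathbb R^p$, and let $L$ be uniform on the $q\times q$ matrices with $\|L-I\|\le1/2$, all independent. Put $\Xi(x)=x+U+\zeta(x)$. Then $\phi'=L\,(u\circ\Xi)$ is nondegenerate.*

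*Proof.* We have $D\phi'(x)=L\,Du(z)\,R$, where $z=\Xi(x)$ is uniform and independent of $L$ and $R=D\Xi(x)$. Put $J=\sigma_1^p$ if $q=1$, and $J=\sigma_1^4\sigma_2^2$ if $q=2$.

We first claim that, for fixed $A$ of full rank, $B=LAR$ has density at most $C/J(A)$. Conjugating $L$ and $R$ by orthogonal matrices preserves their density bounds and their distances to $I$. So we may take $A$ diagonal. If $q=1$, then $B$ is $L\sigma_1$ times the first row of $R$, and the claim follows.

If $q=2$, write $B_1,R_1,R_2$ for rows. Then
$$B_1=\sigma_1L_{11}R_1+\sigma_2L_{12}R_2,\qquad B_{21}=\sigma_1R_{11}L_{21}+\sigma_2L_{22}R_{21},$$
$$B_{2l}=\frac{L_{21}}{L_{11}}B_{1l}+\sigma_2\frac{\det L}{L_{11}}R_{2l}\qquad(l=2,3).$$
Replace in turn the variable $R_1$ by $B_1$, then $L_{21}$ by $B_{21}$, and then $(R_{22},R_{23})$ by $(B_{22},B_{23})$. Each substitution is affine in the variable being replaced. Since $L_{11},R_{11}\in[1/2,3/2]$ and $\det L\ge1/4$, the Jacobians are at least $c\sigma_1^3$, $c\sigma_1$ and $c\sigma_2^2$. The remaining variables are bounded, and integrating them out proves the claim.

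The singular values of $A$ and $LAR$ agree up to a factor $4$. The critical set of $u$ is null, by (5) and (F2). So the density of $D\phi'(x)$ at $B$ is at most $C|E_B|/J(B)$, where
$$E_B=\{z:\ \sigma_l(B)/4\le\sigma_l(Du(z))\le4\sigma_l(B)\text{ for all }l\}.$$

It remains to show that $|E_B|\le CJ(B)$. Let $\Sigma_n=\bigcup_{|w|=n}S_w(\Sigma)$. By (5), $|\Sigma_n|=\mu^{pqn}|\Sigma|$, and $Du\circ S_w=\mu^nDg$ on $\Sigma$. In both cases $Dg\ne0$ on $\Sigma$, so $\sigma_1(Du)\asymp\mu^n$ on $\Sigma_n$. Thus $E_B$ meets only boundedly many $\Sigma_n$, all with $\mu^n\asymp\sigma_1(B)$.

If $q=1$, each of these has volume at most $C\sigma_1(B)^p$. If $q=2$, (F2) gives
$$|E_B\cap\Sigma_n|\le C\mu^{6n}\big(\sigma_2(B)/\mu^n\big)^2\le C\sigma_1(B)^4\sigma_2(B)^2.$$
Outside $Q$ we have $u=g$, and the required bound follows from (F2), together with $\sigma_1(Dg)\ge c$ when $q=2$. $\square$

**Lemma B.3.** *Let $\phi'\colon\mathbb T^p\to\mathbb R^q$ be nondegenerate with $C^{1,\alpha}$ samples, and let $r\ge1$. Then there is a nondegenerate $\phi\colon\mathbb T^{p+r}\to\mathbb R^{q+r}$ with $C^{1,\alpha}$ samples such that*
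$$\phi\circ\Phi^{-1}(x',z)=(\phi'(x')+Nz,\ z)\qquad\text{on }\mathbb T^p\times(-\tfrac12,\tfrac12)^r,\tag{6}$$
*for a random matrix $N$ and a random orientation-preserving smooth diffeomorphism $\Phi$.*

*Proof.* Write $x=(x',x'')$. Take the following objects, independent of each other and of $\phi'$:

- a standard Gaussian $q\times r$ matrix $N$;
- a small random polynomial $\zeta\colon\mathbb T^{p+r}\to\mathbb R^r$;
- a smooth nondegenerate GP $G\colon\mathbb T^{p+r}\to\mathbb R^{q+r}$.

Let $\iota\colon\mathbb T^r\to\mathbb R^r$ be smooth with $\iota(z)=z$ for $|z|_\infty\le3$. Let $\eta$ be smooth on $\mathbb T^r$, equal to $0$ for $|x''|_\infty\le1$ and to $1$ for $|x''|_\infty\ge2$. Put $z=x''+\zeta(x)$, $\Phi(x)=(x',z)$ and
$$\phi(x)=\big(\phi'(x')+N\iota(z),\ \iota(z)\big)+\eta(x'')G(x).$$
Then (6) holds. Where $|x''|_\infty>2$, the independent summand $DG(x)$ gives $D\phi(x)$ a bounded density. Elsewhere,
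$$D\phi-D(\eta G)=\begin{pmatrix}D\phi'+N\partial_{x'}\zeta&N(I+\partial_{x''}\zeta)\\ \partial_{x'}\zeta&I+\partial_{x''}\zeta\end{pmatrix}.$$
The bottom row has a bounded density. So does the top right block given $\zeta$, and so does the top left block given $\zeta$ and $N$. The whole matrix is independent of $G$, which proves nondegeneracy. $\square$

### B.3 Completion of the Proof

Let $q=1$. The maps
$$e_i(x)=\Big(y^{(i)}+\frac{x_1}M,\ y^{(i)}+\frac{x_2}{4M},\ \frac{x_3}2,\dots,\frac{x_p}2\Big)$$
embed $Q$ disjointly into $\operatorname{int}Q$. By (F3) there is a diffeomorphism $H$ of $Q$, equal to the identity near $\partial Q$, with $H\circ S_i=e_i$. Let $g$ be the first coordinate of $H$, extended to $\mathbb T^p$ by (F1). This is a generator. Let $u$ be the map given by Lemma B.1.

Fix $y\in Y$. Choose an infinite word whose initial segments $w_n$ satisfy $y_n:=T_{w_n}^{-1}y\in Y$, and let $x\in K$ be the common point of the cubes $S_{w_n}(Q)$. Then $u(x)=y$ and $Du(x)=0$.

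The set $\Sigma\cap g^{-1}(y_n)$ contains the vertices of $\{y_n\}\times[-2,2]^{p-1}$. It also contains $S_i(y_{n+1},2,\dots,2)$, where $i$ is the next letter, and this point has first coordinate above $3/2$. Hence the convex hull of $u^{-1}(y)\cap S_{w_n}(Q)$ has volume at least $c\lambda^{pn}$. If $u^{-1}(y)$ were a $C^1$ hypersurface near $x$, this volume would be $o(\lambda^{pn})$.

So every $y\in Y$ is a critical value of $u$ whose level set is not a $C^1$ hypersurface. The same holds for the field $\phi'$ of Lemma B.2 and the values in $LY$. If $d>p$, apply Lemma B.3. By (6), the conclusion holds for all values $(y+Nz,z)$ with $y\in LY$ and $|z|_\infty<1/2$. $\square$

## C Proof of Theorem 4.1

### C.1 A Criterion for Anomalous Dissipation

**Definition C.1.** Let $v$ be continuous and divergence-free on $\mathbb T^d$, and smooth off a closed set $K$. A *junction* consists of disjoint Borel sets $A^\pm\subset\mathbb T^d\setminus K$, open sets $B^\pm\subset A^\pm$, a time $\tau>0$, and a function $\rho\in L^1$ vanishing almost everywhere outside $B=B^+\cup B^-$, with the following properties.

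**(J1)** Backward trajectories starting in $B^\pm$ stay in $A^\pm$ up to time $\tau$.

**(J2)** There are constants $C$ and $0\le\delta<\int_{B^+}\rho$ such that, for every $\varepsilon\in(0,1)$, some $\Psi_\varepsilon\in C_c^\infty(B)$ satisfies $\|\Psi_\varepsilon\|_\infty+\sqrt\varepsilon\,\|\nabla\Psi_\varepsilon\|_2\le C$ and
$$\Big|\int\theta\,(v\cdot\nabla\Psi_\varepsilon-\rho)\Big|\le\delta\|\theta\|_\infty+C\sqrt\varepsilon\,\|\nabla\theta\|_2\qquad\text{for all }\theta\in H^1\cap L^\infty.$$

**Lemma C.1.** *If $v$ has a junction, then for every $T>0$ there is a smooth $\theta_{\rm in}$ with $\liminf_{\varepsilon\to0}\mathcal D_\varepsilon(T)>0$.*

*Proof.* We may assume $T\le\tau$. First take $\theta_{\rm in}=1_{A^+}$, so that $0\le\theta_\varepsilon\le1$.

Fix $t\le T$ and $a\in C_c^\infty(B^\pm)$. By (J1), transporting $a$ backwards from time $t$ gives a smooth solution $a_s$ of the transport equation on $[0,t]$. It is supported in $A^\pm$ and has constant integral. Testing (1) against it gives
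$$\int\theta_\varepsilon(t)a-\int\theta_{\rm in}a_0=\varepsilon\int_0^t\!\!\int\theta_\varepsilon\Delta a_s\longrightarrow0.$$
So $\theta_\varepsilon(t)$ converges weakly to $1$ on $B^+$ and to $0$ on $B^-$. Since $0\le\theta_\varepsilon\le1$, it follows that $\theta_\varepsilon(t)\to\theta_{\rm in}$ in $L^1(B)$.

Now test (1) against $\Psi_\varepsilon$. By (J2) and Cauchy–Schwarz,
$$\int_0^T\!\!\int\theta_\varepsilon\rho\le C\|\theta_\varepsilon(T)-\theta_{\rm in}\|_{L^1(B)}+\delta T+2C\sqrt{T\mathcal D_\varepsilon(T)}.$$
The left side tends to $T\int_{B^+}\rho>\delta T$, and the first term on the right tends to $0$. Hence $\liminf\mathcal D_\varepsilon(T)>0$.

Finally, $\mathcal D_\varepsilon(T)^{1/2}$ is a seminorm of $\theta_{\rm in}$, bounded by $\|\theta_{\rm in}\|_2$ because of the energy identity. The conclusion therefore persists for smooth data close enough to $1_{A^+}$ in $L^2$. $\square$

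### C.2 A Generator with Two Inlets

Take $p=3$ and $q=2$ in Section B.1. For $y\in Y$ put $P^\pm(y)=(y_1,\mp y_2,\pm2)$.

**Lemma C.2.** *There is a generator $g$ such that:*

1. *$g(x)=(x_1,\mp x_2)$ near the face $\{x_3=\pm2\}$ of $Q$, so that $v_g=(0,0,\mp1)$ there;*
2. *for $y\in\operatorname{int}Y_i$, the trajectory of $v_g$ from $P^\pm(y)$ reaches $S_i(P^\pm(T_i^{-1}y))$ in finite time, and lies in $\operatorname{int}\Sigma$ in between.*

*Proof. Step 1: splitting the streams.* For $0\le a\le5$ let
$$h(s,a)=s+\frac{a\sin(\pi Ms)}{\pi M}.$$
Let $I$ be one of the $M$ equal intervals tiling $[-1,1]$, with centre $s_0$. Since $M$ is odd, the coordinate $t=\pi M(s-s_0)$ turns $h(\cdot,a)$ on $I$ into $t+a\sin t$ on $[-\pi,\pi]$.

Let $t_a$ be the least positive solution of $t+a\sin t=\pi$. It is continuous in $a$ and equals $\pi$ for $a\le1$. By concavity on $[0,\pi]$, the map $h(\cdot,a)$ sends $I(a)=\{|t|\le t_a\}$ bijectively onto $I$. On $I(a)$ we have $\partial_sh>0$, except at the endpoints when $a=1$.

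Choose smooth nonincreasing functions $a_1,a_2$ that fall from $5$ to $0$ inside $(1.6,1.9)$ and $(1.1,1.4)$ respectively, with $a_l'\ne0$ where $a_l=1$. For $\pm x_3>0$ define
$$g^0(x)=\big(h(x_1,a_1(|x_3|)),\ \mp h(x_2,a_2(|x_3|))\big).$$
Let $F$ be the compact set of points with $1\le|x_3|\le2$ and $x_l\in\bigcup_II(a_l(|x_3|))$ for $l=1,2$.

On $F$, the map $g^0$ has rank two except where some $a_l=1$ and $x_l$ is an endpoint of some $I$. At such a point, the $l$-th component has a nondegenerate saddle in the variables $(x_l,x_3)$. The other component depends only on the remaining variable and has nonzero derivative. So $g^0$ is generic on $F$.

For $y\in\operatorname{int}Y_i$, the set $F\cap\{g^0=y\}$ consists of two arcs. Each is a graph over $x_3$, running from $P^\pm(y)$ to the plane $x_3=\pm1$. Along it, the third component of $v_{g^0}$ is nonzero with sign $\mp$. These arcs are therefore trajectories directed inwards.

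*Step 2: inserting the cubes.* The function $t+5\sin t$ has positive derivative on $[-\pi/2,\pi/2]$, and its range there contains $[-2\pi,2\pi]$ in its interior. Inverting it gives orientation-preserving embeddings $E_i\colon[-2,2]^2\to\operatorname{int}Y_i$ with
$$\big(h(\cdot,5)\times h(\cdot,5)\big)\circ E_i=T_i.$$
Let $\bar\imath$ be the index of the mirror image of $Y_i$ under $y_2\mapsto-y_2$. By (F3) there is a smooth family $\Theta_t$ of diffeomorphisms of $(-2,2)^2$ with $\Theta_t=\mathrm{id}$ for $t\le-1$ and $\Theta_t\circ E_i=E_{\bar\imath}$ for $t\ge1$. The maps
$$e_i(x)=\big(\Theta_{x_3}(E_i(x_1,x_2)),\ x_3/2\big)$$
preserve orientation and embed $Q$ disjointly into $(-2,2)^2\times[-1,1]$. Near the faces $x_3=\pm2$ they satisfy
$$g^0(e_i(x))=T_i(x_1,\mp x_2).\tag{7}$$
The two arcs of Step 1 end at $e_i(P^\pm(T_i^{-1}y))$.

*Step 3: gluing.* By (F1), choose a generic map $g_\partial$ equal to $(x_1,\mp x_2)$ near the faces $x_3=\pm2$ of $Q$. Prescribe the maps
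$$g_\partial\ \text{ near }\partial Q,\qquad g^0\ \text{ near }F,\qquad T_i\circ g_\partial\circ e_i^{-1}\ \text{ near }e_i(\partial Q).$$
These compact sets intersect only in the top and bottom faces of $Q$ and of the $e_i(Q)$. Near those faces the prescriptions agree, by the choice of the $a_l$ and by (7). By (F1) they extend to a generic map $\tilde g$ on $\mathbb T^3$.

By (F3), take a diffeomorphism $H$ supported in $\operatorname{int}Q$ with $H\circ S_i=e_i$, and put $g=\tilde g\circ H$. This is a generator satisfying (1). Since $H$ preserves orientation, it maps oriented trajectories of $v_g$ to those of $v_{\tilde g}$, which gives (2). $\square$

### C.3 Construction of the Junction

**Lemma C.3.** *Let $u$ be the map determined by the generator of Lemma C.2. Then $v=v_u$ has a junction.*

*Proof.* For $|w|=n$ we have $v\circ S_w=\mu^{2n}v$ on $Q$. Choose $\tau\in(0,1)$ so small that the boxes $Y\times\{|x_3\mp2|\le\tau\}$ avoid the cubes $S_i(Q)$ and $u=(x_1,\mp x_2)$ near them. Define the inlets
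$$J^\pm=Y\times\{2-\tau\le\pm x_3\le2\}.$$

*Step 1: the sets.* Let $Y^\circ=\bigcup_i\operatorname{int}Y_i$. For $y\in\operatorname{int}Y_i$, follow the trajectory from $P^\pm(y)$ until it has crossed $S_i(J^\pm)$. Let $\Gamma^\pm$ be the union of these arcs over $y\in Y^\circ$, without their endpoints. The arcs begin and end transversally on planes, so $\Gamma^\pm$ is an open flow box. Put
$$B^\pm=\bigcup_wS_w(\Gamma^\pm),\qquad A^\pm=B^\pm\cup\big(Y\times\{2\le\pm x_3\le2+\tau\}\big),$$
where $w$ runs over all finite words, including the empty word.

Apply Lemma C.2 once per generation. A backward trajectory from $B^\pm$ then stays in $B^\pm$ until it reaches the face $x_3=\pm2$ of $Q$, after which it moves vertically for a time $\tau$. This shows that $A^+$ and $A^-$ are disjoint, and proves (J1).

*Step 2: one generation.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\tau/3]$ and to $1$ on $[2\tau/3,\infty)$. Define
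$$\rho_0^\pm=1_{J^\pm}\,\vartheta'(2-|x_3|),\qquad\rho_n^\pm=(\mu^2/\lambda)^n\sum_{|w|=n}\rho_0^\pm\circ S_w^{-1},\qquad\rho=\rho_0^+-\rho_0^-.$$
Then $\int_{B^+}\rho=|Y|=4$.

Define $\psi^\pm$ on $\Gamma^\pm$ as follows. At $x\in J^\pm$ it equals $\vartheta(2-|x_3|)$. At $S_i(x)$ with $x\in J^\pm$ it equals $1-\vartheta(2-|x_3|)$. In between it equals $1$.

For $s\in(0,1)$ choose $\chi_s\in C_c^\infty(Y^\circ)$ with $0\le\chi_s\le1$, $|\nabla\chi_s|\le C/s$ and $\int_Y(1-\chi_s)\le Cs$. Then $\psi_s^\pm=\chi_s(u)\psi^\pm$ belongs to $C_c^\infty(\Gamma^\pm)$. Since $v\cdot\nabla u=0$, we have $v\cdot\nabla\psi_s^\pm=\chi_s(u)(\rho_0^\pm-\rho_1^\pm)$. Therefore
$$\|v\cdot\nabla\psi_s^\pm-(\rho_0^\pm-\rho_1^\pm)\|_1\le Cs,\qquad\|\nabla\psi_s^\pm\|_2\le C/s.$$

Put $\psi_{l,s}^\pm=\sum_{|w|=l}\psi_s^\pm\circ S_w^{-1}$ and $\Lambda=\lambda\mu^2$. By (5), $M^2\lambda^3\cdot\mu^2/\lambda=1$ and $M^2\lambda=1/\Lambda$. Rescaling thus gives
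$$\|v\cdot\nabla\psi_{l,s}^\pm-(\rho_l^\pm-\rho_{l+1}^\pm)\|_1\le Cs,\qquad\|\nabla\psi_{l,s}^\pm\|_2\le Cs^{-1}\Lambda^{-l/2}.\tag{8}$$

*Step 3: summing the generations.* Given $\varepsilon\in(0,1)$, choose $n\ge1$ with $\Lambda^n\le\varepsilon<\Lambda^{n-1}$. For a small constant $s_*>0$ put
$$s_l=s_*\Lambda^{(n-l)/4},\qquad\Psi_\varepsilon=\sum_{l=0}^{n-1}\big(\psi_{l,s_l}^+-\psi_{l,s_l}^-\big).$$
Only consecutive generations overlap, so $\|\Psi_\varepsilon\|_\infty\le2$. By (8),
$$\sqrt\varepsilon\,\|\nabla\Psi_\varepsilon\|_2\le Cs_*^{-1}\sum_{l<n}\Lambda^{(n-l)/4}\le Cs_*^{-1}.$$
The first estimate in (8) telescopes to
$$\|v\cdot\nabla\Psi_\varepsilon-\rho+(\rho_n^+-\rho_n^-)\|_1\le C\sum_{l<n}s_l\le Cs_*.$$
Fix $s_*$, independently of $\varepsilon$, so that this is at most $1$.

On each cube $S_w(Q)$ with $|w|=n$, the function $\rho_n^+-\rho_n^-$ has mean zero and is bounded by $C(\mu^2/\lambda)^n$. These cubes have side $4\lambda^n$ and total volume $64(\lambda/\mu^2)^n$. The Poincaré inequality on each cube, followed by Cauchy–Schwarz, gives
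$$\Big|\int\theta\,(\rho_n^+-\rho_n^-)\Big|\le C\lambda^n\Big(\frac{\mu^2}\lambda\Big)^n\Big(\frac\lambda{\mu^2}\Big)^{n/2}\|\nabla\theta\|_2=C\Lambda^{n/2}\|\nabla\theta\|_2\le C\sqrt\varepsilon\,\|\nabla\theta\|_2.$$
Thus (J2) holds with $\delta=1<4$. $\square$

### C.4 Completion of the Proof

Let $\phi'=L\,(u\circ\Xi)$ be the nondegenerate $C^{1,1/8}$ field of Lemma B.2. Its velocity field satisfies
$$v_{\phi'}\cdot\nabla(\Psi\circ\Xi)=\det L\,\det D\Xi\ (v_u\cdot\nabla\Psi)\circ\Xi.$$
The factor $\det L\det D\Xi$ is bounded above and below by positive constants. So $\Xi$ maps trajectories to trajectories with a bounded change of speed.

Pull back the sets and the functions $\Psi_\varepsilon$ by $\Xi$, and replace $\rho$ by $\det L\det D\Xi\,(\rho\circ\Xi)$. Then (J1) holds with a new $\tau$. Property (J2) follows by a change of variables, with $\delta$ and $\int_{B^+}\rho$ both multiplied by $\det L$. Hence $v_{\phi'}$ has a junction, and Lemma C.1 proves the theorem for $d=3$.

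For $d>3$, let $\phi$ be given by Lemma B.3 with $r=d-3$, and put $O=(-\frac12,\frac12)^r$. The velocity field of the right side of (6) is $(v_{\phi'},0)$ on $\mathbb T^3\times O$. Choose $a\in C_c^\infty(O)$ with $a\ge0$ and $\int a=1$. By Fubini and Cauchy–Schwarz, the sets $A^\pm\times O$ and $B^\pm\times O$ and the functions $\rho\otimes a$ and $\Psi_\varepsilon\otimes a$ satisfy (J1) and (J2). Pulling back by $\Phi$ as above gives a junction for $v_\phi$, and Lemma C.1 applies again.

Since the renormalisation property excludes anomalous dissipation [5, Theorem 3.1], it fails for $v_\phi$. $\square$
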